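# A Sharp Lower Bound for Spectral Edge Inference from the Leading Principal Components of Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for the right edge of the bulk spectrum of a large sample covariance matrix is usually based on its leading eigenvalues. The multiplier bootstrap interval of Ding, Hu and Xie takes its location from one of them and has length slightly above $n^{-2/3}$. We determine how far this can be improved using $k$ leading principal components, when the dimension is comparable to the sample size $n$ and the covariance is unknown with a regular edge. Fix an integer $J\ge1$ and let $n^{(2J-2)/(2J+1)}\ll k\ll n^{2J/(2J+3)}$. For Gaussian data, no such procedure is asymptotically more accurate, in the minimax sense, than a Gaussian estimator with standard deviation
$$\frac{4(J+1)}{3\pi}\,\frac{\ell}{k}\asymp n^{-2/3}k^{-1/3}.$$
Here $\ell$ is the distance from the edge to the classical location of the $k$-th eigenvalue. If $k$ is at least a small power of $n$, the constant is sharp, and it is exactly $J+1$ times the optimal constant for a scalar covariance. A weighted polynomial regression on the scree plot then comes arbitrarily close to the bound. It gives asymptotically exact confidence intervals, also for non-Gaussian entries with bounded moments of all orders and finitely many sufficiently separated spikes. Under the spike separation assumed by Ding, Hu and Xie, we obtain length of order $n^{-5/6}$.

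## 1 Introduction

The right edge of the bulk spectrum marks the level below which principal components are attributed to noise. It is the basic reference value for reading a scree plot and for counting factors or signals. When the population covariance is unknown, the edge has to be inferred from the data.

Ding, Hu and Xie (2026), henceforth DHX, construct a confidence interval for the edge by a bias-corrected multiplier bootstrap. Its length is of order $n^{-2/3+\delta/2}$, where $\delta\in(0,1/3)$ is set by the variance of the multipliers. Its center is one leading sample eigenvalue plus bootstrap noise of conditional mean zero. This raises the question of how much information about the edge the leading eigenvalues contain. In this paper, we answer that question for Gaussian data, including the constant.

More specifically, we observe $Y=\Sigma^{1/2}Z\in\mathbb R^{p\times n}$, where $Z$ has i.i.d. centered entries of unit variance. The matrix $\Sigma$ consists of a non-spiked part $\Sigma_0$ and $r\ge0$ spikes. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q=n^{-1}YY^\top$. The target is the right endpoint $\mathsf E$ of the generalized Marchenko–Pastur law of $\Sigma_0$.

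A *$k$-component procedure* is a possibly randomized function of the rank-$k$ truncated singular value decomposition of $Y$. It may use $\mu_1,\dots,\mu_k$, the corresponding loadings and scores, and $(p,n)$.

Section 1.1 reviews earlier work, and Section 1.2 describes the results.

### 1.1 Summary of related literature

Three lines of work are relevant. The first concerns fluctuations near the edge. Tracy–Widom limits were obtained by Johnstone (2001) for white Wishart matrices, and by Lee and Schnelli (2016) and Knowles and Yin (2017) for general real covariance models. Eigenvalues with growing index have Gaussian fluctuations; see Gustavsson (2005) for the Gaussian unitary ensemble. Li, Schnelli and Xu (2021) prove a mesoscopic central limit theorem at the edge for diagonal population covariances. We need that theorem for non-diagonal covariances and include a proof by standard methods.

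The second line concerns estimation and resampling. Besides DHX, bootstrap methods for leading eigenvalues are studied by Dette and Rohde (2024), Dörnemann and Lopes (2025) and Xie (2026). Onatski (2010) regresses a few leading eigenvalues on the $2/3$ power of their index to calibrate a threshold, and Ke, Ma and Lin (2023) fit bulk eigenvalues to the quantiles of a parametric model. Our estimator builds on these regression ideas. Using the whole spectrum, Deitmar (2025) estimates suitable holomorphic population spectral statistics at rate $n^{-1+\epsilon}$.

The third line concerns likelihoods of eigenvalues. Onatski, Moreira and Hallin (2013) analyze the likelihood of the full spectrum under a single subcritical spike. Johansson (1998), Shcherbina (2014) and Bekerman, Figalli and Guionnet (2015) study log-gases by changes of variables, and we use their method. We are not aware of an earlier efficiency bound for the edge based on a growing number of leading eigenvalues.

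### 1.2 Main results and novelties

Let $\ell\asymp(k/n)^{2/3}$ be the distance from $\mathsf E$ to the classical location of the $k$-th non-spiked eigenvalue, and put
$$\kappa_J=\frac{4(J+1)}{3\pi},\qquad \mathsf k_J=n^{2J/(2J+3)},\qquad J=0,1,2,\dots$$

Our main result, Theorem 3.1, is a lower bound for Gaussian data with $p\asymp n$. If $\mathsf k_{J-1}\ll k\le n^{1-c}$ for fixed $J\ge1$ and $c>0$, no $k$-component procedure is uniformly more accurate than a Gaussian estimator with standard deviation $\kappa_J\ell/k$. This holds even when there are no spikes and $\Sigma$ is known to lie in an arbitrarily small fixed neighborhood of the identity.

Theorem 3.2 shows that the constant is sharp when also $n^c\le k\ll\mathsf k_J$. If $\Sigma$ is known to be scalar, the sharp constant is $\kappa_0$. The cost of an unknown covariance is therefore an integer, which increases at an infinite sequence of thresholds.

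| Number of components | Optimal standard error | Ratio to the scalar model |
|---|---|---|
| $n^c\le k\ll n^{2/5}$ | $\frac{8}{3\pi}\,\ell/k$ | 2 |
| $n^{2/5}\ll k\ll n^{4/7}$ | $\frac{4}{\pi}\,\ell/k$ | 3 |
| $n^{4/7}\ll k\ll n^{2/3}$ | $\frac{16}{3\pi}\,\ell/k$ | 4 |

The matching procedure needs no resampling. It is valid for non-Gaussian entries with bounded moments and for sufficiently separated spikes. Under the separation $n^{-1/6+c}$ assumed in DHX, it gives intervals of length $O_{\mathbb P}(n^{-5/6})$. Under constant separation it gives $O_{\mathbb P}(n^{-1+\epsilon})$.

The main obstacle to the lower bound is that, for non-scalar $\Sigma$, the eigenvalue density contains a spherical integral of large rank. We avoid this integral by constructing priors on $\Sigma$, with arbitrarily many parameters, under which the sample eigenvalues form an exact log-gas.

Section 2 presents the procedure and Section 3 the theory. The proofs are in the supplement.

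## 2 The proposed procedure

### 2.1 Feasible weights and their construction

**Definition 2.1.** A weight $W$ is *feasible* if it is smooth, nonnegative, compactly supported in $(0,1)$ and not identically zero. Given $J\ge0$, let $h(s)=W(s)P(s^2)$, where $P$ is the unique polynomial of degree at most $J$ such that
$$3\int_0^1h(s)s^{2j+2}\,ds=\mathbf 1\{j=0\},\qquad 0\le j\le J.\tag{2.1}$$
Define
$$v_{W,J}^2=\frac4{\pi^2}\int_0^1\!\!\int_0^1 st\,h(s)h(t)\log\frac{s+t}{|s-t|}\,ds\,dt.\tag{2.2}$$

We write $\mathsf T_j$ and $\mathsf U_j$ for the Chebyshev polynomials of the first and second kind. The classical expansion
$$\log\frac{s+t}{|s-t|}=\sum_{j\text{ odd}}\frac4j\,\mathsf T_j(s)\mathsf T_j(t)\tag{2.3}$$
shows that $v_{W,J}>0$.

**Example 2.1.** Let $W(s)=\chi(s)(1-s^2)^{-1/2}$, where $0\le\chi\le1$ is a smooth cutoff. Then $v_{W,J}\to\kappa_J$ as $\chi\to1$ pointwise on $(0,1)$.

Indeed, by dominated convergence it suffices to evaluate (2.2) at $\chi=1$. For odd $j\le2J+1$, (2.1) gives $\int_0^1sh(s)\mathsf T_j(s)\,ds=\mathsf T_j'(0)/3=\pm j/3$. For larger odd $j$ this integral vanishes by orthogonality. Hence (2.3) gives
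$$v_{W,J}^2=\frac{16}{9\pi^2}\bigl(1+3+\dots+(2J+1)\bigr)=\kappa_J^2.$$

### 2.2 Edge inference via regression on the scree plot

Given $k$, a degree $J\ge1$ and a feasible weight $W$, the procedure has three steps.

1. Estimate the number of spikes by $\widehat r=\#\{i\le k:\mu_i>2\mu_{\lceil k/8\rceil}-\mu_k\}$.
2. Put $s_i=((i-3/4)/k)^{1/3}$. Regress $\mu_{\widehat r+i}$, $1\le i\le k-\widehat r$, on $1,s_i^2,\dots,s_i^{2J}$ by least squares with weights $W(s_i)$. Let $\widehat{\mathsf E}$ be the intercept.
3. With $z_{\alpha/2}$ the upper $\alpha/2$ Gaussian quantile, report
$$\widehat{\mathsf E}\ \pm\ z_{\alpha/2}\,v_{W,J}\,\frac{|\widehat{\mathsf E}-\mu_k|}{k}.\tag{2.4}$$

**Remark 2.1.** The shift $3/4$ is a bias correction. One half comes from the midpoint rule. The remaining quarter comes from the mean in the edge central limit theorem for real matrices.

## 3 Theoretical justification

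Throughout, $c$ denotes a fixed positive constant, $a_n\ll b_n$ means $a_n/b_n\to0$, and $\Phi$ is the standard Gaussian distribution function.

**Assumption 3.1.** The entries of $Z$ are real and i.i.d. with mean zero and variance one. Each of their moments is bounded uniformly in $n$. For a constant $0<\tau\le1/4$, we have $\tau\le p/n\le\tau^{-1}$.

### 3.1 Some background in random matrix theory

Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma_0$, and set
$$f(x)=-\frac1x+\frac1n\sum_{i=1}^p\frac{\sigma_i}{1+\sigma_ix}.$$
The solution $m(z)\in\mathbb C_+$ of $f(m)=z$ is the Stieltjes transform of a probability measure, whose density on $(0,\infty)$ we call $\varrho$. Its right endpoint is $\mathsf E=f(\mathsf b)$, where $\mathsf b$ is the unique critical point of $f$ in $(-\sigma_1^{-1},0)$. Define the classical locations $\gamma(t)$ and the width $\ell$ by
$$n\int_{\gamma(t)}^{\mathsf E}\varrho(x)\,dx=t,\qquad \ell=\mathsf E-\gamma(k).$$

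We use the classes
$$\mathcal P_\tau=\{\Sigma_0:\ \tau\le\sigma_p\le\sigma_1\le\tau^{-1},\ 1+\sigma_1\mathsf b\ge\tau\},\qquad \mathcal U_\varepsilon=\{\Sigma_0:\ (1-\varepsilon)I\preceq\Sigma_0\preceq I\}.$$
The last condition in $\mathcal P_\tau$ is the usual regularity of the edge. It is the unweighted form of Assumption B.1 in DHX. The equation $f'(\mathsf b)=0$ reads
$$\frac1n\sum_i\Bigl(\frac{\sigma_i\mathsf b}{1+\sigma_i\mathsf b}\Bigr)^2=1.\tag{3.1}$$
On $\mathcal U_\varepsilon$ it gives $(1-\varepsilon)|\mathsf b|\le(1+\sqrt{p/n})^{-1}$. Hence $\mathcal U_\varepsilon\subset\mathcal P_\tau$ for all small $\varepsilon$, and we only consider such $\varepsilon$.

**Assumption 3.2.** We have $\Sigma_0\in\mathcal P_\tau$. For a fixed $r\ge0$, the matrix $\Sigma$ is obtained from $\Sigma_0$ by replacing $\sigma_1,\dots,\sigma_r$ with spikes satisfying
$$\widetilde\sigma_i\ge-\mathsf b^{-1}+n^{c}(k/n)^{1/3}.$$

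### 3.2 A lower bound for all $k$-component procedures

**Theorem 3.1.** Suppose Assumption 3.1 holds, $Z$ is Gaussian and $r=0$. Fix $J\ge1$ and a small $\varepsilon>0$, and let $\mathsf k_{J-1}\ll k\le n^{1-c}$. Then, for every sequence of $k$-component estimators $\widetilde{\mathsf E}$ and every $x>0$,
$$\limsup_{n\to\infty}\ \inf_{\Sigma\in\mathcal U_\varepsilon}\mathbb P_\Sigma\Bigl(|\widetilde{\mathsf E}-\mathsf E|\le x\,\frac\ell k\Bigr)\le2\Phi(x/\kappa_J)-1.$$

The theorem also bounds the length of confidence intervals. Suppose that, uniformly on $\mathcal U_\varepsilon$, a $k$-component interval has asymptotic coverage at least $1-\alpha$ and has half-length at most $x\ell/k$ with probability tending to one. Applying the theorem to its midpoint gives $x\ge z_{\alpha/2}\kappa_J$.

**Remark 3.1.** Since $\mathsf k_0=1$, the case $J=1$ allows $k$ to diverge arbitrarily slowly. DHX recommend locating their interval at an eigenvalue with index of order $\log n$. That many components cannot give an error of smaller order than $n^{-2/3}(\log n)^{-1/3}$. Their bootstrap noise is computed from the whole sample, so their interval is not literally a $k$-component procedure.

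### 3.3 Accuracy and optimality of the proposed procedure

**Theorem 3.2.** Suppose Assumptions 3.1 and 3.2 hold. Fix $J\ge1$ and a feasible weight $W$, and let $n^c\le k\ll\mathsf k_J$. Then $\mathbb P(\widehat r=r)\to1$ and
$$\frac k\ell\,(\widehat{\mathsf E}-\mathsf E)\Rightarrow\mathcal N(0,v_{W,J}^2).$$
The interval (2.4) covers $\mathsf E$ with probability tending to $1-\alpha$.

These limits hold along every sequence of models satisfying the assumptions with fixed constants, and are therefore uniform.

**Corollary 3.1.** Suppose Assumption 3.1 holds, $Z$ is Gaussian, $r=0$ and $n^c\le k\le n^{1-c}$. Let $x>0$, and take suprema over $k$-component estimators.

(i) If $\mathsf k_{J-1}\ll k\ll\mathsf k_J$ for a fixed $J\ge1$, then
$$\lim_{n\to\infty}\ \sup_{\widetilde{\mathsf E}}\ \inf_{\Sigma\in\mathcal P_\tau}\mathbb P_\Sigma\bigl(|\widetilde{\mathsf E}-\mathsf E|\le x\ell/k\bigr)=2\Phi(x/\kappa_J)-1.$$

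(ii) If $\mathcal P_\tau$ is replaced by $\{\sigma I:1/2\le\sigma\le2\}$, the limit is $2\Phi(x/\kappa_0)-1$ for all $n^c\le k\le n^{1-c}$.

**Corollary 3.2.** Suppose Assumption 3.1 holds, $\Sigma_0\in\mathcal P_\tau$ and $r$ is fixed.

(i) If all spikes exceed $-\mathsf b^{-1}+n^{-1/6+c}$, then (2.4) with $k=\lfloor\sqrt n\rfloor$ and $J=2$ has asymptotic coverage $1-\alpha$ and length $O_{\mathbb P}(n^{-5/6})$.

(ii) If all spikes exceed $-\mathsf b^{-1}+c$, then for every $\epsilon>0$ some choice of $(k,J)$ gives the same coverage and length $O_{\mathbb P}(n^{-1+\epsilon})$.

**Remark 3.2.** The exponent $1$ in Corollary 3.2(ii) cannot be exceeded even with the full data. The Gaussian models $\Sigma=I$ and $\Sigma=(1+x/n)I$ have Kullback–Leibler divergence $O(x^2)$, while their edges differ by order $x/n$.

Two cases are not settled exactly. At a threshold $k\asymp\mathsf k_J$, $J\ge1$, our theorems only place the constant between $\kappa_J$ and $\kappa_{J+1}$. For diverging $k=n^{o(1)}$, we prove the lower bound but not its attainment.

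### 3.4 Proof strategies

The classical locations have an expansion in powers of $(i/n)^{2/3}$. Its term of degree $j$ has size $\ell^j$, which exceeds the noise level $\ell/k$ exactly when $k\gg\mathsf k_{j-1}$. The regression removes these terms, and Theorem 3.2 then follows from a central limit theorem at the edge.

For Theorem 3.1, we must show that each of these coefficients is a real nuisance parameter. We first construct priors under which the spectrum is a log-gas. This log-gas is close in total variation to a smooth deformation of the white Wishart spectrum, and the first $J+1$ Taylor coefficients of the deformation at the edge can be varied freely. Only $k$ eigenvalues are observed, so we may alter the deformation below them at no cost. The least informative alteration solves a Dirichlet problem, whose value is $\kappa_J^{-2}$.

# Supplementary Material

## A Some preliminary results in random matrix theory

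We write $\xi\prec\zeta$ if $\mathbb P(|\xi|>n^\epsilon\zeta)\le n^{-D}$ for all fixed $\epsilon,D>0$ and large $n$. Estimates are uniform over $\mathcal P_\tau$, and square roots are principal.

**Lemma A.1.** For $\Sigma_0\in\mathcal P_\tau$, we have $|\mathsf b|\asymp1$ and
$$\omega:=\frac1n\sum_i\frac{\sigma_i^2}{(1+\sigma_i\mathsf b)^3}=-\frac{\mathsf bf''(\mathsf b)}2\asymp1.$$
With $\beta=(2/f''(\mathsf b))^{1/2}$, we have $m(z)=\mathsf b+\beta\sqrt{z-\mathsf E}+O(|z-\mathsf E|)$ near $\mathsf E$. For small $t/n$,
$$\gamma(t)=\Gamma\bigl((t/n)^{2/3}\bigr),$$
where $\Gamma$ is holomorphic and bounded on a fixed disc about $0$, with $\Gamma(0)=\mathsf E$ and $-\Gamma'(0)\asymp1$. In particular, $k\asymp n\ell^{3/2}$.

*Proof.* The bound on $\mathsf b$ follows from (3.1). The formula for $\omega$ follows by differentiating $xf(x)$ twice. Thus $f$ is holomorphic on a fixed disc about a uniformly nondegenerate critical point. Its local inverse $m$ is a convergent real power series in $\sqrt{z-\mathsf E}$.

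Taking imaginary parts shows that $\varrho(\mathsf E-x)/\sqrt x$ is analytic, with value $\beta/\pi$ at $0$. Therefore $(\int_{\mathsf E-x}^{\mathsf E}\varrho)^{2/3}$ is analytic in $x$ with derivative of order one at $0$. Inverting it gives $\Gamma$. ∎

Put $X=Z/\sqrt n$, and let $\mu_i^0$ be the eigenvalues of $\Sigma_0^{1/2}XX^\top\Sigma_0^{1/2}$. Define
$$G=(\Sigma_0^{1/2}XX^\top\Sigma_0^{1/2}-z)^{-1},\qquad\mathcal G=(X^\top\Sigma_0X-z)^{-1},\qquad m_n=\tfrac1n\operatorname{Tr}\mathcal G,\qquad\Delta=m_n-m.$$

**Lemma A.2** (Knowles and Yin, 2017; see also Yang, 2019, Theorems 3.6 and 3.8). Let $\Sigma_0\in\mathcal P_\tau$. Suppose Assumption 3.1 holds, where the independent entries need not be identically distributed. There is $c_0>0$ such that, for $|z-\mathsf E|\le c_0$, $\eta=\operatorname{Im}z\ge n^{-2/3}$ and deterministic unit vectors $\mathbf v$,
$$\Delta\prec\frac1{n\eta},\qquad \mathbf v^\top\bigl(G+z^{-1}(I+m\Sigma_0)^{-1}\bigr)\mathbf v\prec\sqrt{\frac{\operatorname{Im}m}{n\eta}}+\frac1{n\eta}.$$
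Moreover, $\mu_i^0-\gamma(i)\prec n^{-2/3}i^{-1/3}$ for $i\le c_0n$.

**Lemma A.3** (Ding and Yang, 2021, Theorems 3.6 and 3.7). Suppose Assumption 3.1 holds, $\Sigma_0\in\mathcal P_\tau$ and $r\ge1$ is fixed. Let all spikes be at least $-\mathsf b^{-1}+\mathfrak t$, where $n^{-1/3+c}\le\mathfrak t\le1$. Then $\mu_r-\mathsf E\gtrsim\mathfrak t^2$ with probability tending to one, and
$$\mu_{r+i}-\mu_i^0\prec(n\mathfrak t)^{-1},\qquad i\le c_0n.$$

The cited theorems apply to bounded spikes, after truncating the entries of $Z$ at $n^\epsilon$. Larger spikes are covered by monotonicity: raising a spike raises every eigenvalue, while $\mu_{r+i}\le\mu_i^0$ always holds by interlacing.

Finally, consider Gaussian data with $\Sigma=I$. Put $\phi=p/n$ and $\mathsf E_\pm=(1\pm\sqrt\phi)^2$. The law $P_0$ of the $\min(p,n)$ nonzero eigenvalues $\lambda_1>\lambda_2>\cdots$ has density proportional to
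$$\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i^{(|p-n|-1)/2}e^{-n\lambda_i/2}.\tag{A.1}$$
The density $\varrho_I(x)=\sqrt{(\mathsf E_+-x)(x-\mathsf E_-)}/(2\pi x)$ satisfies
$$2\,\mathrm{p.v.}\!\int\frac{\varrho_I(y)}{x-y}\,dy=1-\frac{|\phi-1|}x,\qquad\mathsf E_-<x<\mathsf E_+.\tag{A.2}$$
The signed measure $M=\sum_i\delta_{\lambda_i}-n\varrho_I$ has total mass zero.

**Lemma A.4.** Suppose $\phi$ converges in $(0,\infty)$. The following hold under $P_0$.

(i) $n^{2/3}(\lambda_1-\mathsf E_+)$ is tight.

(ii) $\sup_{|z|=\rho}\bigl|\int(z-x)^{-1}dM(x)\bigr|$ is tight for every fixed $\rho>\lim\mathsf E_+$.

(iii) Let $1\ll k\ll n$, $x_i=(\mathsf E_+-\lambda_i)/\ell$, $\nu_n=k^{-1}\sum_i\delta_{x_i}$ and $\nu(dx)=\frac32\sqrt{x_+}\,dx$. Then $(1+x^2)^{-1}\nu_n\to(1+x^2)^{-1}\nu$ weakly in probability. In particular, $x_k\to1$ in probability.

Part (i) is due to Johnstone (2001). Part (ii) follows from Bai and Silverstein (2004, Lemma 1.1) and Cauchy's formula. Part (iii) is proved in Section C.1, since Lemma A.2 does not cover slowly growing $k$.

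## B Technical proofs

### B.1 Proof of Theorem 3.1

It suffices to argue along a subsequence on which $\phi$ converges. In this subsection and in Sections C.1–C.5, $\ell$ and $\mathfrak d:=\ell/k$ refer to $\Sigma=I$. For other covariances we write $\mathsf E(\Sigma)$ and $\ell(\Sigma)$. Maps of the real line act on spectra coordinatewise.

We begin with the priors. Their construction extends the Gaussian mixture representation of the matrix $t$ distribution (Dickey, 1967). Fix $t_0,\dots,t_J>0$, and let $a\in[0,1]^{J+1}$ be such that every $na_j$ is an integer. Give $Y\in\mathbb R^{p\times n}$ and $\Xi_j\in\mathbb R^{p\times na_j}$ the joint density proportional to
$$\exp\Bigl(-\frac12\|Y\|_F^2-\frac12\sum_j\|\Xi_j\|_F^2-\frac1{2n}\sum_jt_j\|\Xi_j^\top Y\|_F^2\Bigr),\tag{B.1}$$
and set $\Sigma=(I+n^{-1}\sum_jt_j\Xi_j\Xi_j^\top)^{-1}$.

**Lemma B.1.** Given $\Sigma$, the columns of $Y$ are i.i.d. $\mathcal N(0,\Sigma)$. If the $t_j$ are small enough in terms of $\varepsilon,\tau,J$, then $\mathbb P(\Sigma\in\mathcal U_\varepsilon)\to1$. The marginal law of $Y$ is invariant under left and right rotations, and the law $P_a$ of the nonzero eigenvalues of $Q$ satisfies
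$$\frac{dP_a}{dP_0}\propto\exp\Bigl(-\frac n2\sum_iV_a(\lambda_i)\Bigr),\qquad V_a(x)=\sum_{j=0}^Ja_j\log(1+t_jx).$$

*Proof.* The first claim is read off from (B.1). Given $Y$, the matrix $\Xi_j$ is $(I+t_jQ)^{-1/2}$ times a standard Gaussian matrix. Hence $\|\Xi_j\|^2\le C_\tau n$ with probability tending to one, which proves the second claim. Integrating out the $\Xi_j$ leaves a density proportional to $e^{-\|Y\|_F^2/2}\prod_j\det(I+t_jQ)^{-na_j/2}$, which proves the rest. ∎

The next four lemmas are proved in Section C. Put $\rho=(1+\tau^{-1/2})^2+3$.

**Lemma B.2.** There are arbitrarily small fixed $t_0,\dots,t_J>0$ and maps $S_a(z)$ with the following properties. The maps are real for real arguments, and $S_0(z)=z$. They are jointly analytic and uniformly bounded for $|z|<\rho$ and $a$ in a fixed neighborhood of $0$. Moreover:

(i) If $a\to0$ with all $na_j$ nonnegative integers, the total variation distance between $P_a$ and the image of $P_0$ under $S_a$ tends to zero.

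(ii) Consider the map sending $a$ to the Taylor coefficients of $S_a$ at $\mathsf E_+$ of orders $0,\dots,J$. For large $n$, its derivative at $a=0$ has a uniformly bounded inverse.

**Lemma B.3.** Let $a\to0$ as in Lemma B.2(i), and let $k\le n^{1-c}$. Under (B.1),
$$\mathsf E(\Sigma)=S_a(\mathsf E_+)+o_{\mathbb P}(\mathfrak d),\qquad\ell(\Sigma)=\ell\,(1+o_{\mathbb P}(1)).$$

For $u\in C_c^1(\mathbb R)$, define
$$A[u](\lambda)=\lambda+\mathfrak d\,u\Bigl(\frac{\mathsf E_+-\lambda}\ell\Bigr),\qquad\mathcal I(u)=\frac12\iint\Bigl(\frac{u(x)-u(y)}{x-y}\Bigr)^2\nu(dx)\nu(dy).$$
Call a sequence $u_n$ *admissible with limit $u$* if $u_n\to u$ in $C^1$ and the supports lie in a fixed compact set. Then $A[u_n]'=1+O(1/k)$, so $A[u_n]$ is an increasing diffeomorphism of $(0,\infty)$ for large $n$.

**Lemma B.4.** Let $1\ll k\ll n$. There are random variables $\Lambda_n[u]$, linear in $u$, with $\Lambda_n[u]\Rightarrow\mathcal N(0,\mathcal I(u))$ under $P_0$, such that the following holds. If $u_n$ is admissible with limit $u$, the image of $P_0$ under $A[u_n]$ has $P_0$-density
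$$\exp\bigl(\Lambda_n[u]-\mathcal I(u)/2+o_{P_0}(1)\bigr),$$
and these densities are uniformly integrable.

**Lemma B.5.** For every $J\ge0$ and $\epsilon>0$, there is $u\in C_c^\infty(\mathbb R)$ with $u(0)=1$ and $\mathcal I(u)\le\kappa_J^{-2}+\epsilon$ that agrees with a polynomial $u_*$ of degree at most $J$ on a neighborhood of $[0,1]$.

Fix such a $u$. We prove the theorem in three steps.

*Step 1: choice of the priors.* Put $\varepsilon_n=\mathfrak d\ell^{-J}=(k\ell^{J-1})^{-1}$. The condition $k\gg\mathsf k_{J-1}$ says that $\varepsilon_n\to0$. Let $a^0=\sqrt{\varepsilon_n}\,(1,\dots,1)$, and define $R_a=S_{a^0}^{-1}\circ S_a$ on a fixed disc about $\mathsf E_+$. Then $R_{a^0}$ is the identity, and
$$\partial_aR_a|_{a=a^0}=\partial_aS_a|_{a=0}+o(1).$$

Fix $\theta\in\mathbb R$. The polynomial $\lambda\mapsto\theta\mathfrak d\,u_*((\mathsf E_+-\lambda)/\ell)$ has Taylor coefficients $O(\varepsilon_n)$ at $\mathsf E_+$. By Lemma B.2(ii) and the inverse function theorem, it is the degree-$J$ Taylor polynomial of $R_a(\lambda)-\lambda$ for some $a=a^0+O(\varepsilon_n)$. This $a$ has positive coordinates. Round them up to multiples of $1/n$, and call the result $a(\theta)$.

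At distance $O(\ell)$ from $\mathsf E_+$, the Taylor remainder is $O(\varepsilon_n\ell^{J+1})=O(\mathfrak d\ell)$. Rounding changes $R_a$ by $O(1/n)=O(\mathfrak d\sqrt\ell)$. Hence
$$R_{a(\theta)}(\mathsf E_+-\ell y)=\mathsf E_+-\ell y+\mathfrak d\bigl(\theta u_*(y)+e_n(y)\bigr),\tag{B.2}$$
where $e_n\to0$ locally uniformly for complex $y$, and so also locally in $C^1$. Put $\mathsf E_0=S_{a^0}(\mathsf E_+)$. Since $S_{a^0}'=1+o(1)$, Lemma B.3 shows that, under the prior with parameter $a(\theta)$,
$$\mathsf E(\Sigma)=\mathsf E_0+\theta\mathfrak d+o_{\mathbb P}(\mathfrak d),\qquad\ell(\Sigma)/k=\mathfrak d(1+o_{\mathbb P}(1)).\tag{B.3}$$

*Step 2: altering the unobserved eigenvalues.* By rotational invariance, the singular vectors are independent of the eigenvalues, with a law that does not depend on $\theta$. We may therefore regard $\widetilde{\mathsf E}$ as a randomized function of $\mu_1,\dots,\mu_k$.

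Let $\chi$ be a smooth cutoff equal to one near $[0,1]$. Then $u_n=\theta u+\chi e_n$ is admissible with limit $\theta u$. Let $P^\theta$ be the image of $P_0$ under $A[u_n]$. By Lemma A.4(i) and (iii), the points $x_1,\dots,x_k$ lie in any fixed neighborhood of $[0,1]$ with $P_0$-probability tending to one. On this event (B.2) gives
$$S_{a(\theta)}(\lambda_i)=S_{a^0}\bigl(A[u_n](\lambda_i)\bigr),\qquad i\le k.$$
All these maps preserve order. Define
$$\widehat\theta(\lambda)=\mathfrak d^{-1}\Bigl(\widetilde{\mathsf E}\bigl(S_{a^0}(\lambda_1),\dots,S_{a^0}(\lambda_k)\bigr)-\mathsf E_0\Bigr),$$
with $\widehat\theta=0$ if $\lambda_1>\mathsf E_++1$. This statistic does not depend on $\theta$. Bound the infimum over $\mathcal U_\varepsilon$ by the prior average. Lemmas B.1 and B.2(i), together with (B.3), give for every fixed $\theta$ and $x'>x$
$$\inf_{\Sigma\in\mathcal U_\varepsilon}\mathbb P_\Sigma\bigl(|\widetilde{\mathsf E}-\mathsf E(\Sigma)|\le x\ell(\Sigma)/k\bigr)\le P^\theta\bigl(|\widehat\theta-\theta|<x'\bigr)+o(1).\tag{B.4}$$

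*Step 3: testing neighboring parameters.* Take $\theta_j=2jx'$ for $0\le j\le L$. By Lemma B.4, the total variation distance between $P^{\theta_j}$ and $P^{\theta_{j+1}}$ tends to $2\Phi(x'\sqrt{\mathcal I(u)})-1$. Consequently,
$$P^{\theta_j}(\widehat\theta\ge\theta_j+x')+P^{\theta_{j+1}}(\widehat\theta<\theta_{j+1}-x')\ge2\Phi\bigl(-x'\sqrt{\mathcal I(u)}\bigr)-o(1).$$
Summing over $0\le j<L$ gives
$$\max_{0\le j\le L}P^{\theta_j}\bigl(|\widehat\theta-\theta_j|\ge x'\bigr)\ge\frac{2L}{L+1}\Phi\bigl(-x'\sqrt{\mathcal I(u)}\bigr)-o(1).$$
Insert this in (B.4) and let $n\to\infty$. Then let $L\to\infty$, $x'\downarrow x$ and $\epsilon\downarrow0$. ∎

### B.2 Proof of Theorem 3.2

We use the following central limit theorem, proved in Section C.6.

**Lemma B.6.** Suppose Assumption 3.1 holds, $\Sigma_0\in\mathcal P_\tau$ and $n^c\le k\le n^{1-c}$. For real $g\in C_c^\infty(\mathbb R)$,
$$F:=\sum_ig\Bigl(\frac{\mu_i^0-\mathsf E}\ell\Bigr)-n\int g\Bigl(\frac{x-\mathsf E}\ell\Bigr)\varrho(x)\,dx\ \Rightarrow\ \mathcal N\Bigl(\frac{g(0)}4,\mathsf V(g)\Bigr),$$
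where
$$\mathsf V(g)=\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty g'(-x)g'(-y)\log\frac{\sqrt x+\sqrt y}{|\sqrt x-\sqrt y|}\,dx\,dy.$$

We first remove the spikes. Decreasing $c$ if necessary, apply Lemma A.3 with $\mathfrak t\asymp n^c\sqrt\ell$. The outliers lie at distance much larger than $\ell$ above $\mathsf E$, and $\mu_{r+i}-\mu_i^0\prec n^{-c}\ell/k$. By Lemmas A.1 and A.2,
$$2\mu_{\lceil k/8\rceil}-\mu_k=\mathsf E+\ell/2+o_{\mathbb P}(\ell),\qquad\mu_{r+1}=\mathsf E+o_{\mathbb P}(\ell).$$
Thus $\mathbb P(\widehat r=r)\to1$, and we may replace $\mu_{\widehat r+i}$ by $\mu_i^0$ below.

The intercept is $k^{-1}\sum_ih_k(s_i)\mu_i^0$, where $h_k(s)=W(s)P_k(s^2)$ and the polynomial $P_k$, of degree at most $J$, is determined by
$$k^{-1}\sum_ih_k(s_i)s_i^{2j}=\mathbf 1\{j=0\},\qquad0\le j\le J.$$
These are Riemann sums for (2.1), so the coefficients of $P_k$ converge to those of $P$.

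Put $\gamma_i=\gamma(i-3/4)$. By Lemma A.1, $\gamma_i$ equals a polynomial of degree $J$ in $s_i^2$ with constant term $\mathsf E$, up to $O(\ell^{J+1})$. Therefore
$$\frac k\ell(\widehat{\mathsf E}-\mathsf E)=\frac1\ell\sum_ih_k(s_i)(\mu_i^0-\gamma_i)+O(k\ell^J)+o_{\mathbb P}(1).\tag{B.5}$$
Here $k\ell^J\to0$ because $k\ll\mathsf k_J$.

Choose $g\in C_c^\infty(\mathbb R)$ that is constant near $0$ and satisfies $g'(-s^2)=h(s)$ for $s\ge0$. Expand each term of $F$ about $\gamma_i$. Only indices $i\asymp k$ contribute to the derivatives. For these indices,
$$(\mu_i^0-\gamma_i)/\ell\prec1/k,\qquad(\gamma_i-\mathsf E)/\ell=-s_i^2+O(\ell).$$
The function $t\mapsto g((\gamma(t)-\mathsf E)/\ell)$ is constant near $t=0$, and we extend it by this constant to $t<0$. Its second derivative is $O(k^{-2})$. The midpoint rule on the intervals $[i-5/4,i-1/4]$ gives
$$\sum_ig\Bigl(\frac{\gamma_i-\mathsf E}\ell\Bigr)=n\int g\Bigl(\frac{x-\mathsf E}\ell\Bigr)\varrho(x)\,dx+\frac{g(0)}4+O(1/k).$$
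It follows that
$$\frac1\ell\sum_ih(s_i)(\mu_i^0-\gamma_i)=F-\frac{g(0)}4+o_{\mathbb P}(1)\Rightarrow\mathcal N(0,\mathsf V(g)).$$
The substitution $x=s^2$, $y=t^2$ gives $\mathsf V(g)=v_{W,J}^2$.

The same argument shows tightness with $W(s)s^{2j}$ in place of $h$. Hence $h_k$ may be replaced by $h$ in (B.5), which proves asymptotic normality. Finally, $(\widehat{\mathsf E}-\mu_k)/\ell\to1$ in probability, and the coverage statement follows. ∎

### B.3 Proofs of Corollaries 3.1 and 3.2

Corollary 3.1(i) follows from the two theorems and Example 2.1.

For the lower bound in (ii), take $\Sigma=(1+\theta\mathfrak d/\mathsf E_+)I$. Its spectrum is exactly the image of $P_0$ under multiplication by this scalar. That map satisfies (B.2) with $u_*=1$, and (B.3) holds with $\mathsf E_0=\mathsf E_+$. Steps 2 and 3 of Section B.1 apply with $S_{a^0}$ replaced by the identity and with $J=0$ in Lemma B.5.

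For attainment, let $\gamma_I$ denote the classical locations for $\Sigma=I$, and use
$$\widetilde{\mathsf E}=\mathsf E_+\frac{\sum_iW(s_i)\mu_i}{\sum_iW(s_i)\gamma_I(i-3/4)}.$$
Its error is $(1+o(1))k^{-1}\sum_ih(s_i)(\mu_i-\gamma_i)$, with $h$ defined for $J=0$. Section B.2 and Example 2.1 complete the proof.

For Corollary 3.2(i), we have $(k/n)^{1/3}\asymp n^{-1/6}$, $k\ll\mathsf k_2=n^{4/7}$ and $\ell/k\asymp n^{-5/6}$. For (ii), assume $\epsilon<1/3$, take $k=\lfloor n^{1-3\epsilon}\rfloor$, and choose $J$ with $k\ll\mathsf k_J$. Theorem 3.2 applies in both cases. ∎

## C Proofs of some auxiliary lemmas

### C.1 Proof of Lemma A.4(iii)

We bound the second moment of a loop equation, in the spirit of Bourgade, Mody and Pain (2022). Fix $\zeta\in\mathbb C_+$ and let $z=\mathsf E_++\ell\zeta$. The vector field $H(X)=X\mathcal G$ has differential
$$DH[B]=-zGB\mathcal G-HB^\top H.$$
Using $z\operatorname{Tr}G=nzm_n+n-p$, we obtain
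$$n\operatorname{Tr}(X^\top H)-\operatorname{div}H=n^2\bigl(zm_n^2+(z+1-\phi)m_n+1\bigr)+\operatorname{Tr}(H^\top H).$$
By Gaussian integration by parts, the second absolute moment of the left side is at most $n\mathbb E\|H\|_F^2+\mathbb E\|DH\|_{\mathrm{HS}}^2$. Moreover, $\|DH\|_{\mathrm{HS}}\le|z|\|G\|_F\|\mathcal G\|_F+\|H\|_F^2$, and
$$\|G\|_F^2+\|\mathcal G\|_F^2+\|H\|_F^2\lesssim n+n\ell^{-1}\operatorname{Im}m_n.$$

The quadratic factors as $z(m_n-m)(m_n-\widetilde m)$, where $\operatorname{Im}m\asymp\sqrt\ell$ and $\operatorname{Im}(m+\widetilde m)=O(\ell)$. Since $\operatorname{Im}m_n>0$, we have $|m_n-\widetilde m|\gtrsim\sqrt\ell$. Consequently,
$$\ell\,\mathbb E|\Delta|^2\lesssim(n\ell)^{-2}\bigl(\ell+\mathbb E|\Delta|^2\bigr).$$
As $n^2\ell^3\asymp k^2\to\infty$, this gives $\mathbb E|\Delta|^2\lesssim(n\ell)^{-2}$. Hence, in probability,
$$\int\frac{\operatorname{Im}\zeta}{|x+\zeta|^2}\,\nu_n(dx)=\frac{n\ell}k\operatorname{Im}m_n+O(\sqrt\ell)\to\frac{3\pi}2\operatorname{Im}\sqrt\zeta=\int\frac{\operatorname{Im}\zeta}{|x+\zeta|^2}\,\nu(dx).$$
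The term $O(\sqrt\ell)$ accounts for zero eigenvalues. Uniqueness of the Poisson representation gives vague convergence, and the choice $\zeta=\mathrm i$ gives convergence of the total weighted mass. ∎

### C.2 Proof of Lemma B.2

We adapt the change of variables of Shcherbina (2014). Let $\mathcal A$ be the Banach space of functions that are continuous on $|z|\le\rho$, holomorphic inside and real on the real axis. Assume $t_j\le1/(4\rho)$. For small $\psi\in\mathcal A$, put
$$S(x)=x(1+\psi(x)),\qquad L(x,y)=\log\frac{S(x)-S(y)}{x-y},$$
$$\mathcal F(\psi,a)(x)=x\psi(x)+V_a(S(x))-|\phi-1|\log(1+\psi(x))-2\int L(x,y)\varrho_I(y)\,dy.$$
By the maximum principle, divided differences at points $y\in[0,\mathsf E_+]$ are uniformly bounded operators on $\mathcal A$. Hence $\mathcal F$ is an analytic $\mathcal A$-valued map, uniformly bounded on a fixed neighborhood of $(0,0)$, and $\mathcal F(0,0)=0$.

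*Construction of $S_a$.* Let $\mathcal L=\partial_\psi\mathcal F(0,0)$. By (A.2), for $\mathsf E_-<x<\mathsf E_+$,
$$\mathcal L\psi(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathsf E_-}^{\mathsf E_+}\frac{\psi(y)\sqrt{(\mathsf E_+-y)(y-\mathsf E_-)}}{x-y}\,dy.$$
Define a bounded operator on $\mathcal A$ by
$$\mathcal Kg(x)=\frac1\pi\int_{\mathsf E_-}^{\mathsf E_+}\frac{g(x)-g(y)}{x-y}\,\frac{dy}{\sqrt{(\mathsf E_+-y)(y-\mathsf E_-)}}.$$
In the variable $(x-1-\phi)/(2\sqrt\phi)$, the classical Chebyshev identities read
$$\mathcal L\mathsf U_{j-1}=2\sqrt\phi\,\mathsf T_j,\qquad\mathcal K\mathsf T_j=\mathsf U_{j-1}/(2\sqrt\phi),\qquad j\ge1.$$
Polynomials are dense in $\mathcal A$. Thus $\mathcal K\mathcal L$ is the identity, and $\mathcal L\mathcal Kg-g$ is constant for every $g$.

The analytic implicit function theorem now gives a solution $\psi_a=O(|a|)$ of $\mathcal K\mathcal F(\psi_a,a)=0$, with bounds uniform in $n$. The function $\mathcal F(\psi_a,a)$ is then constant. We set $S_a(x)=x(1+\psi_a(x))$.

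*Proof of (ii).* We have $\partial_{a_j}S_a|_{a=0}=-x\,\mathcal K[\log(1+t_jx)]$, and
$$x\,\mathcal K[\log(1+tx)]=\sum_{q\ge1}\frac{(-1)^{q+1}t^q}q\,x\,\mathcal K[x^q].$$
The polynomial $\mathcal K[x^q]$ is monic of degree $q-1$. Since $\mathsf E_+\ne0$, the degree-$J$ Taylor polynomials at $\mathsf E_+$ of $x\mathcal K[x^q]$, $1\le q\le J+1$, form a basis.

It follows that, as $t$ ranges over any small interval $(0,t_*)$, the Taylor polynomials of the left side lie in no proper subspace. Choose $t_0,\dots,t_J$ in this interval that give a basis at the limiting value of $\phi$. Continuity in $\phi$ proves (ii).

*Proof of (i).* Let $B=\mathsf E_++1$ and $\Omega=\{\lambda_1\le B\}$. For small $a$, the map $S_a$ is an increasing diffeomorphism of $[0,B]$ onto $[0,S_a(B)]$. We have $P_0(\Omega)\to1$. Also $P_a(S_a\Omega)\to1$, because $\Sigma\preceq I$ under (B.1).

Change variables by $S_a$, using (A.1) and Lemma B.1, and write $\sum_i\delta_{\lambda_i}=M+n\varrho_I$. On $\Omega$, the pullback of $P_a$ has $P_0$-density proportional to
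$$\exp\Bigl(-\frac n2\int\mathcal F(\psi_a,a)\,dM+\mathcal R\Bigr),\qquad\mathcal R=\frac12\iint L\,dM\,dM+\frac12\int\log\frac{S_a'}{1+\psi_a}\,dM.$$
The first term vanishes, because $\mathcal F(\psi_a,a)$ is constant and $M$ has mass zero.

Let $\langle\cdot\rangle$ denote the average over the circle $|z|=\rho-1$, and put
$$\widetilde M(z)=\sum_i\frac1{z-\min(\lambda_i,B)}-n\int\frac{\varrho_I(x)}{z-x}\,dx.$$
Cauchy's formula gives $|\mathcal R|\le C|a|\,(1+\langle|\widetilde M|^2\rangle)$ on $\Omega$.

By the Hoffman–Wielandt inequality for singular values, $\widetilde M(z)$ is an $O(1)$-Lipschitz function of the Gaussian matrix $Z$. Gaussian concentration and Lemma A.4(ii) yield $\mathbb E\exp(c_1|\widetilde M(z)|^2)\le C$ for some $c_1>0$, uniformly on the circle. By Jensen's inequality, the same bound holds for $\langle|\widetilde M|^2\rangle$. Therefore $\mathbb E[|e^{\mathcal R}-1|\mathbf 1_\Omega]=O(|a|)$ under $P_0$, which proves (i). ∎

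### C.3 Proof of Lemma B.3

Work on the event $\Sigma\in\mathcal U_\varepsilon$. Let $\Gamma_\Sigma$ and $\Gamma_I$ be given by Lemma A.1. The function $D=\Gamma_\Sigma-S_a\circ\Gamma_I$ is holomorphic and bounded on a fixed disc. Put $\epsilon=c/9$, $K=\lfloor n^{1-3\epsilon}\rfloor$, $L=\lceil1/\epsilon\rceil$ and $y_j=(jK/n)^{2/3}$ for $1\le j\le L$.

We locate $\mu_{jK}$ in two ways, each valid with probability tending to one. Conditionally on $\Sigma$, Lemma A.2 places it within $n^{-1+2\epsilon}$ of $\Gamma_\Sigma(y_j)$. Marginally, Lemma B.2(i) and Lemma A.2 for the identity place it within the same distance of $S_a(\Gamma_I(y_j))$. Hence $|D(y_j)|\le2n^{-1+2\epsilon}$.

Lagrange interpolation at the nodes $y_j=j^{2/3}y_1$ gives
$$\sup_{0\le y\le y_1}|D(y)|\lesssim n^{-1+2\epsilon}+y_1^L\lesssim n^{-1+2\epsilon}.$$
This is $o(\mathfrak d)$, since $\mathfrak d\gtrsim n^{-1+3\epsilon}$. Evaluate at $y=0$ and $y=(k/n)^{2/3}$, and use $S_a'=1+o(1)$. ∎

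### C.4 Proof of Lemma B.4

For $v\in C_c^1(\mathbb R)$, let $\varphi(\lambda)=\mathfrak d\,v((\mathsf E_+-\lambda)/\ell)$. Let $\mathsf L[v]$ be the $P_0$-density of the image of $P_0$ under $A[-v]^{-1}$. Put $D_{ij}=(\varphi(\lambda_i)-\varphi(\lambda_j))/(\lambda_i-\lambda_j)$ and $D_{ii}=\varphi'(\lambda_i)$. By (A.1),
$$\log\mathsf L[v]=\sum_{i\le j}\log(1-D_{ij})+\sum_i\Bigl[\frac n2\varphi(\lambda_i)+\frac{|p-n|-1}2\log\Bigl(1-\frac{\varphi(\lambda_i)}{\lambda_i}\Bigr)\Bigr].$$
Define $\Lambda_n[v]$ as the first-order term of this expression in $v$.

Let $v_n$ be admissible with limit $v$. Then $\max|D_{ij}|=O(1/k)$, and $O_{\mathbb P}(k)$ eigenvalues lie in the support of $\varphi$. Hence the nonlinear part of the second sum is $O_{\mathbb P}(nk\mathfrak d^2)=O_{\mathbb P}(\sqrt\ell)$, and $\sum_iD_{ii}^2=O_{\mathbb P}(1/k)$.

For a function supported in a fixed compact set, the squared divided difference is at most $C(1+x^2)^{-1}(1+y^2)^{-1}$ times the squared $C^1$ norm. Lemma A.4(iii) therefore gives $\sum_{i<j}D_{ij}^2\to\mathcal I(v)$ in probability. We conclude that
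$$\log\mathsf L[v_n]=\Lambda_n[v_n]-\mathcal I(v)/2+o_{P_0}(1).\tag{C.1}$$

Both $\mathsf L[v_n]$ and $\mathsf L[-v_n]$ have mean one. Markov's inequality and (C.1) show that $\Lambda_n[v_n]$ and $\log\mathsf L[v_n]$ are tight under $P_0$, for every admissible sequence.

Next, $A[v_n]^{-1}=A[-\widetilde v_n]$, where $\widetilde v_n(y)=v_n(y+\widetilde v_n(y)/k)$ is admissible with the same limit. Thus the image of $P_0$ under $A[v_n]$ has density $\mathsf L[\widetilde v_n]$.

For a diffeomorphism $T$, let $\mathsf L_T$ be the density of the image of $P_0$ under $T$. The change of variables formula gives $\mathsf L_T\circ T=1/\mathsf L_{T^{-1}}$. Taking $T=A[-v_n]^{-1}$ shows that $\log\mathsf L[v_n]$ is also tight under the measure $\mathsf L[v_n]P_0$. Hence $\mathsf L[v_n]$ is uniformly integrable under $P_0$.

Apply this to $tv_n$ for each real $t$. By (C.1), every subsequential limit $\Lambda$ of $\Lambda_n[v_n]$ satisfies $\mathbb Ee^{t\Lambda}=e^{t^2\mathcal I(v)/2}$. Therefore $\Lambda_n[v_n]\Rightarrow\mathcal N(0,\mathcal I(v))$. The sequence $\widetilde u_n-u$ is admissible with limit zero, so $\Lambda_n[\widetilde u_n]-\Lambda_n[u]\to0$ in probability. Now (C.1) with $v_n=\widetilde u_n$ proves the lemma. ∎

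### C.5 Proof of Lemma B.5

For $u\in C_c^\infty(\mathbb R)$, consider the odd function $w(s)=su(s^2)$, and put
$$[w]^2=\iint_{\mathbb R^2}\Bigl(\frac{w(s)-w(t)}{s-t}\Bigr)^2ds\,dt,\qquad D_\pm=\frac{w(s)\pm w(t)}{s\pm t}.$$
The substitution $x=s^2$, $y=t^2$ and the oddness of $w$ give
$$\mathcal I(u)=\frac98\iint_{\mathbb R_+^2}(D_--D_+)^2,\qquad[w]^2=2\iint_{\mathbb R_+^2}(D_-^2+D_+^2).$$
The cross term is absolutely integrable. With $t=qs$, it equals
$$\iint_{\mathbb R_+^2}D_-D_+=\int_0^\infty\frac{dq}{1-q^2}\int_0^\infty\frac{w(s)^2-w(qs)^2}s\,ds=0,$$
because $\int_0^\infty w(s)^2\,ds/s$ is finite and invariant under dilation. Hence $\mathcal I(u)=\frac9{16}[w]^2$.

Let $\xi(z)=z-\sqrt{z-1}\sqrt{z+1}$, which maps $\mathbb C_+$ conformally onto a half-disc. Define
$$w_*=\frac1{(J+1)^2}\sum_{j=0}^J(-1)^j\operatorname{Re}\xi^{2j+1}.$$
On the real line, $w_*$ is odd, continuous and $O(1/|s|)$ at infinity. On $[-1,1]$ we have $\operatorname{Re}\xi^j=\mathsf T_j$. There $w_*$ is a polynomial of degree $2J+1$, and $w_*'(0)=1$.

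By Douglas's formula, $[w_*]^2$ is $2\pi$ times the Dirichlet integral of $w_*$ over $\mathbb C_+$. Computing this integral on the half-disc gives
$$\frac9{16}[w_*]^2=\frac9{16}\cdot2\pi\cdot\frac\pi2\sum_{j=0}^J\frac{2j+1}{(J+1)^4}=\kappa_J^{-2}.$$

It remains to regularize. Dilate $w_*$ slightly, convolve it with a narrow even mollifier, cut it off evenly far from the origin, and normalize its derivative at $0$ to one. The result is an odd $w\in C_c^\infty(\mathbb R)$ that is arbitrarily close to $w_*$ in $H^{1/2}(\mathbb R)$. It is a polynomial of degree at most $2J+1$ near $[-1,1]$. Set $u(x)=w(\sqrt x)/\sqrt x$ for $x>0$. Continue it as the same polynomial slightly to the left of $0$, and cut it off smoothly there. ∎

### C.6 Proof of Lemma B.6

We use characteristic functions, as in Li, Schnelli and Xu (2021), followed by column replacement, as in Pillai and Yin (2014). In this proof, $\Sigma=\Sigma_0$.

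Let $\widetilde g$ be a compactly supported extension of $g$ to $\mathbb C$ with $\bar\partial\widetilde g=O(|\operatorname{Im}\zeta|^D)$ for every $D$. Write
$$\mathcal H_g[\varphi]=\frac1\pi\int\bar\partial\widetilde g(\zeta)\varphi(\zeta)\,d^2\zeta,\qquad z=\mathsf E+\ell\zeta.$$
The Helffer–Sjöstrand formula gives $F=\mathcal H_g[n\ell\Delta]$. Fix a small $\epsilon>0$. The region $|\operatorname{Im}\zeta|<n^{-\epsilon}$ contributes less than any power of $n^{-1}$ to the integrals below, and we discard it.

The notation $O_*$ denotes a bound that holds uniformly on the remaining region, up to a factor $n^{C\epsilon}$ with absolute $C$, outside an event of superpolynomially small probability. Such events do not affect expectations, because all quantities have polynomially bounded moments. By Cauchy's estimate, $O_*$ bounds for holomorphic functions pass to derivatives and divided differences in $\zeta$. Lemma A.2 gives $n\Delta=O_*(1/\ell)$, and its second error term is $O_*(\sqrt{\ell/k})$. Put $\vartheta=\sqrt\ell+k^{-1/2}$, which is polynomially small.

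*Gaussian entries.* We may assume that $\Sigma$ is diagonal. Let $\mathbf x_i$ be the rows of $X$, and put $q_i=\mathbf x_i^\top\mathcal G\mathbf x_i$ and $\bar q_i=m/(1+\sigma_im)$. Since $\sigma_iq_i=1+zG_{ii}$, Lemmas A.1 and A.2 give
$$q_i=\bar q_i+O_*(\sqrt{\ell/k})=\frac{\mathsf b}{1+\sigma_i\mathsf b}+\frac{\beta\sqrt{\ell\zeta}}{(1+\sigma_i\mathsf b)^2}+O_*(\vartheta\sqrt\ell).\tag{C.2}$$

Let $\mathsf e=\exp(\mathrm itF)$, with $t$ in a bounded interval. Gaussian integration by parts in $\mathbf x_i$, together with $\bar q_i=m(1-\sigma_i\bar q_i)$, yields
$$(1+\sigma_im)\,\mathbb E[(q_i-\bar q_i)\mathsf e]=\mathbb E\Bigl[\Bigl(\Delta(1-\sigma_iq_i)-\frac{\sigma_i}n\partial_zq_i+\frac{\mathrm it}n\,\mathbf x_i^\top\mathcal G\,\nabla_{\mathbf x_i}F\Bigr)\mathsf e\Bigr].\tag{C.3}$$
Put $K(\zeta)=\mathcal H_{g'}[(\sqrt\zeta+\sqrt{\zeta'})^{-1}]$, where the integration is in $\zeta'$. The resolvent identity and (C.2) give
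$$\mathbf x_i^\top\mathcal G\,\nabla_{\mathbf x_i}F=2\sigma_i\mathcal H_{g'}\Bigl[\frac{q_i(z)-q_i(z')}{z-z'}\Bigr]=\frac{2\sigma_i\beta}{\sqrt\ell\,(1+\sigma_i\mathsf b)^2}\bigl(K(\zeta)+O_*(\vartheta)\bigr).$$

Multiply (C.3) by $\sigma_i/(1+\sigma_im)$ and sum over $i$. Use the identities
$$nz\Delta=\sum_i\sigma_i(q_i-\bar q_i),\qquad z-\frac1n\sum_i\frac{\sigma_i}{(1+\sigma_im)^2}=-mf'(m).$$
The result is
$$-mf'(m)\,\mathbb E[n\Delta\mathsf e]=\frac{\omega\beta}{\sqrt\ell}\Bigl[\Bigl(-\frac1{2\sqrt\zeta}+2\mathrm itK(\zeta)\Bigr)\mathbb E\mathsf e+O_*(\vartheta)\Bigr].$$
By Lemma A.1, $-mf'(m)=2\omega\beta\sqrt{\ell\zeta}\,(1+O(\sqrt\ell))$. Hence
$$\mathbb E[n\ell\Delta\mathsf e]=\Bigl(-\frac1{4\zeta}+\frac{\mathrm itK(\zeta)}{\sqrt\zeta}\Bigr)\mathbb E\mathsf e+O_*(\vartheta).$$

We now apply $\mathcal H_g$. The first term gives $g(0)/4$. For the second, integration by parts gives
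$$\mathcal H_g\bigl[K/\sqrt\zeta\bigr]=-2\,(\mathcal H_{g'}\otimes\mathcal H_{g'})\bigl[\log(\sqrt\zeta+\sqrt{\zeta'})\bigr]=\mathsf V(g).$$
For the last equality, $\mathcal H_{g'}$ integrates $g'/(2\pi\mathrm i)$ against the jump across the real axis. The double jump of the logarithm at $(-x,-y)$ is $2\log\frac{\sqrt x+\sqrt y}{|\sqrt x-\sqrt y|}$ for $x,y>0$, and it vanishes otherwise. For small $\epsilon$ we conclude that
$$\partial_t\mathbb E\mathsf e=\bigl(\mathrm ig(0)/4-t\mathsf V(g)\bigr)\mathbb E\mathsf e+o(1),$$
which proves the Gaussian case.

*General entries.* Replace the columns of $X$ by Gaussian columns one at a time. Let $\mathbf x$ be the column being replaced, let $Q^\circ$ be the matrix $Q$ without its contribution, and put
$$B(z)=\Sigma^{1/2}(Q^\circ-z)^{-1}\Sigma^{1/2},\qquad b(z)=1+\tfrac1n\operatorname{Tr}B,\qquad N(z)=\mathbf x^\top B\mathbf x-\tfrac1n\operatorname{Tr}B.$$

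Apply Lemma A.2 with $n-1$ observations, which changes $\mathsf E$ and $\mathsf b$ by $O(1/n)$. Each $B_{jj}$ equals a bounded constant, independent of $\zeta$, up to $O_*(\sqrt\ell)$. Also $b(z)=-1/(\mathsf E\mathsf b)+O_*(\sqrt\ell)$. The standard moment bound for quadratic forms and the inequality $\|B\|_F^2\lesssim\operatorname{Im}\operatorname{Tr}B/\operatorname{Im}z$ give $N=O_*(\sqrt{\ell/k})$.

The rank-one formula is $\operatorname{Tr}G-\operatorname{Tr}(Q^\circ-z)^{-1}=-\partial_z\log(b+N)$. It gives
$$F=F^\circ-\mathcal H_g\Bigl[\partial_\zeta\Bigl(\frac Nb-\frac{N^2}{2b^2}\Bigr)\Bigr]+O_*\bigl((\ell/k)^{3/2}\bigr),$$
where $F^\circ$ is real and independent of $\mathbf x$.

Expand $\mathsf e$ to second order in $N$ and average over $\mathbf x$. The linear term vanishes. With $\mathsf c_4$ the fourth cumulant of $\sqrt n\,x_j$, the quadratic terms are determined by
$$\mathbb E_{\mathbf x}N(z)N(z')=\frac2{n^2}\operatorname{Tr}B(z)B(z')+\frac{\mathsf c_4}{n^2}\sum_jB_{jj}(z)B_{jj}(z').$$
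Only the last sum depends on the law of $\mathbf x$. Its contribution is $O_*(\sqrt\ell/n)$, because $\partial_\zeta(B_{jj}/b)=O_*(\sqrt\ell)$.

The $n$ replacements therefore change $\mathbb E\mathsf e$ by $O_*(\sqrt\ell+n(\ell/k)^{3/2})=O_*(\vartheta)$. This tends to zero for small $\epsilon$. ∎
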